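\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\SROIQ}{\ensuremath{\mathcal{SROIQ}}}
\newcommand{\SROIQs}{\ensuremath{\mathcal{SROIQ}^\sigma}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rh}{\mathcal{R}_h}
\newcommand{\Ra}{\mathcal{R}_a}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A short proof that satisfiability in $\mathcal{SROIQ}^\sigma$ is decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic \SROIQs{} adds to the description logic \SROIQ{} explicit
substitutions, which insert or delete one instance of a concept name or of a
role name. Brenas, Echahed and Strecker proved its satisfiability problem
decidable by reducing it to that of \SROIQ{} with 41 rewrite rules and a
termination argument. We give a reduction by structural recursion with three
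clauses. The successors of an individual after a substitution are described by a
concept, and one auxiliary role lets the individual quantify over that concept
directly. Under the usual regularity and simplicity conditions of \SROIQ,
decidability follows. With shared subconcepts the reduction is polynomial, so the
problem is \textsc{N2ExpTime}-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

Description Logics describe relational structures by means of concepts and roles.
The logic \SROIQ{} \cite{HKS}, which underlies the language OWL~2, is a very
expressive member of this family. It is decidable provided that role hierarchies
are regular and that certain constructs are applied to simple roles only. These
standard conditions are assumed throughout.

In order to verify graph transformations, Brenas, Echahed and Strecker
\cite{BES14} extended \SROIQ{} with concepts $C\theta$, which state that $C$ holds
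after the modification $\theta$. They proved that the resulting logic \SROIQs{}
is decidable. Their proof pushes substitutions inwards with 41 rewrite rules, and
checks each rule once for soundness and once against a lexicographic termination
measure. The same authors later used rewrite systems for other logics and other
actions \cite{BES16,BES18}.

The difficulty lies in the quantifiers. In a logic with union, difference and
singletons of roles, a modified role can simply be written down, as is done by
Ahmetaj et al.\ \cite{ACOS}. But \SROIQ{} has none of these constructors. The
rules of \cite{BES14} therefore quantify over the old role and then correct the
result. The correction depends on the quantifier, on whether the edge is inserted
or deleted, on whether it was already there, and on whether its target is one of
the elements being counted. The earlier translations of Baader et al.\
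\cite{BLMSW} for actions and of Liu et al.\ \cite{LLMW} for updates, in logics
without role chains, also split each count between named and unnamed successors.

Our proof makes no correction. If the edge $(i,j)$ is inserted into or deleted
from $R$, then only the successor set of $i$ changes. The new set is defined by
the \emph{concept} $(\exists R^-.o_i)\sqcup o_j$ or
$(\exists R^-.o_i)\sqcap\neg o_j$, where $o_i$ and $o_j$ are the nominals for $i$
and $j$. We link $i$ to every element by a new role, so that $i$ can quantify over
this concept. A single identity then takes the place of all 24 quantifier rules
of \cite{BES14}. Since the translation is a structural recursion, no termination
measure is needed.

The ingredients are known. An individual linked to every element is a \emph{spy
point} in the sense of Blackburn and Seligman \cite{BS}; see Tobies \cite{Tobies}
for the connection between nominals and global counting in Description Logics.
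Updating a concept by recursion on its structure is done in \cite{LLMW}. Our two
clauses for atomic concepts, and the test whether the current element is $i$, are
taken from \cite{BES14}. What we add is the use of a spy point to evaluate a
quantifier over the modified role. As in \cite{BES14}, the only result quoted in
the decidability proof is the decidability of \SROIQ{} itself.

Sects.~\ref{sec:syntax} and~\ref{sec:interp} recall the logic.
Sect.~\ref{sec:decidability} contains the proof and derives the complexity of the
problem. Sect.~\ref{sec:example} works through an example, and
Sect.~\ref{sec:conclusion} compares the outputs of the two translations.

\section{Syntax}\label{sec:syntax}

A signature consists of concept names $c$, nominals $o$, role names $R$, among
them the universal role $U$, and individuals $i,j,a,b$. A \emph{role} $r$ is a
role name $R$ or its inverse $R^-$, and we put $(R^-)^-=R$.

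\begin{definition}[Substitutions; Concepts]
Substitutions $\theta$, quantifiers $\Q$ and concepts $C,D$ are given by
\begin{align*}
\theta &::= \epsilon \mid [c:=c\pm i] \mid [R:=R\pm(i,j)]\\
\Q &::= \exists \mid {\geq}n \mid {<}n\\
C,D &::= \bot \mid c \mid o \mid \exists r.\Self \mid \neg C \mid C\sqcap D
   \mid C\sqcup D \mid \Q\,r.C \mid C\theta
\end{align*}
where $n$ is a natural number and $\pm$ is either $+$ or $-$.
\end{definition}

We call $\Q\,r.C$ a \emph{restriction on $r$}, and a \emph{number restriction} if
$\Q$ is not $\exists$. We use the abbreviations
\[
\top=\neg\bot,\qquad \forall r.C=\neg\exists r.\neg C,\qquad
C+D=C\sqcup D,\qquad C-D=C\sqcap\neg D.
\]
On sets, $+$ and $-$ denote union and difference.

Role axioms come as a \emph{role hierarchy} $\Rh$, which is a finite set of
inclusions $r_1\dots r_k\subseteq R$, and a finite set $\Ra$ of \emph{role
assertions} (reflexivity, irreflexivity, symmetry, asymmetry, transitivity,
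disjointness). These axioms determine which roles are \emph{simple}. The
\emph{standard conditions} are those of \cite{HKS}: $\Rh$ is regular, $\Ra$ is
simple, and the roles in number restrictions and in concepts $\exists r.\Self$
are simple. A concept meeting them is a \SROIQs{} \emph{concept}, and a \SROIQ{}
\emph{concept} if it is also substitution-free. We never alter the role axioms.
All we need to know about these conditions is that a new role name, which occurs
in no axiom, is simple.

\section{Interpretations and models}\label{sec:interp}

An interpretation $\I$ has a nonempty domain $\Delta$. It assigns subsets of
$\Delta$ to concept names, singletons to nominals, binary relations to role names
and elements to individuals, with $U^\I=\Delta\times\Delta$. Different
individuals may denote the same element. The role $R^-$ denotes the converse of
$R^\I$, and we write $r^\I(x)=\{y\mid(x,y)\in r^\I\}$.

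As in \cite{BES14}, each individual $a$ comes with a nominal $o_a$ such that
$o_a^\I=\{a^\I\}$. This convention does not affect the satisfiability of
substitution-free concepts: they mention no individuals, so $a^\I$ can be read
off from $o_a^\I$.

\begin{definition}[Modified interpretation]
The interpretation $\I\theta$ agrees with $\I$, except that
$c^{\I\theta}=c^\I\pm\{i^\I\}$ if $\theta=[c:=c\pm i]$, and
$R^{\I\theta}=R^\I\pm\{(i^\I,j^\I)\}$ if
$\theta=[R:=R\pm(i,j)]$.\footnote{The grammar allows $R=U$, in which case $U$
may cease to be universal in $\I\theta$. Lemmas~\ref{lem:one} and~\ref{lem:all}
treat $U$ like any other role name and hold for such structures too.}
\end{definition}

\begin{definition}[Valuation of concepts]
The constant $\bot$ and the Boolean connectives have their usual meaning, and
\begin{itemize}
\item $x\in(\exists r.\Self)^\I$ iff $(x,x)\in r^\I$;
\item $x\in(\Q\,r.C)^\I$ iff the set $r^\I(x)\cap C^\I$ satisfies $\Q$, that is,
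  iff it is nonempty, has at least $n$ elements, or has fewer than $n$ elements,
  respectively;
\item $(C\theta)^\I=C^{\I\theta}$.
\end{itemize}
A concept $C$ is \textbf{satisfiable} w.r.t.\ $\Rh$ and $\Ra$ if
$C^\I\neq\emptyset$ for some model $\I$ of $\Rh$ and $\Ra$.
\end{definition}

As in \cite{BES14}, the role axioms constrain $\I$ and need not hold in
$\I\theta$.

\begin{theorem}[Horrocks, Kutz and Sattler \cite{HKS}]\label{thm:hks}
Under the standard conditions, satisfiability of \SROIQ{} concepts w.r.t.\ $\Rh$
and $\Ra$ is decidable.
\end{theorem}

\section{Decidability of satisfiability in $\mathcal{SROIQ}^\sigma$}
\label{sec:decidability}

\begin{theorem}[Brenas, Echahed and Strecker \cite{BES14}]\label{thm:main}
Given a \SROIQs{} concept $\Phi_0$, a role hierarchy $\Rh$ and a finite set $\Ra$
of role assertions that meet the standard conditions, one can decide whether
$\Phi_0$ is satisfiable w.r.t.\ $\Rh$ and $\Ra$.
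\end{theorem}

Fix $\Phi_0$, $\Rh$ and $\Ra$. Let $A$ be the finite set of individuals occurring
in $\Phi_0$, and let $V$ be a new role name. Call $\I$ a \emph{spy
interpretation} if
\[
V^\I(a^\I)=\Delta\qquad\text{for every }a\in A.
\]
From now on, $\theta$ ranges over the substitutions occurring in $\Phi_0$. None
of them modifies $V$, so if $\I$ is a spy interpretation then so is $\I\theta$.

We first carry out a single substitution.

\begin{definition}[Applying a substitution]\label{def:apply}
For substitution-free $C$, the substitution-free concept $C^\theta$ is defined by
recursion on $C$. If $\theta=[c:=c\pm i]$, then
\begin{equation}\label{eq:name}
c^\theta=c\pm o_i .
\end{equation}
If $\theta=[R:=R\pm(i,j)]$, and $(r,a,b)$ is $(R,i,j)$ or $(R^-,j,i)$, then
\begin{align}
(\exists r.\Self)^\theta &= (\exists r.\Self)\pm(o_a\sqcap o_b),\label{eq:self}\\
(\Q\,r.D)^\theta &= \bigl(\neg o_a\sqcap \Q\,r.D^\theta\bigr)\sqcup
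   \bigl(o_a\sqcap \Q\,V.(B\sqcap D^\theta)\bigr),\label{eq:quant}
\end{align}
where $B=(\exists r^-.o_a)\pm o_b$. The sign is always that of $\theta$. In every
other case, $C^\theta$ keeps the top constructor of $C$ and replaces each
immediate subconcept $D$, if there is any, by $D^\theta$.
\end{definition}

\begin{lemma}\label{lem:one}
For every substitution-free concept $C$, possibly containing $V$, and every spy
interpretation $\I$, we have $(C^\theta)^\I=C^{\I\theta}$.
\end{lemma}

\begin{proof}
We use induction on $C$. If none of (\ref{eq:name})--(\ref{eq:quant}) applies,
the top constructor of $C$ does not mention the name modified by $\theta$. It
thus has the same meaning in $\I$ and $\I\theta$, and the induction hypothesis
gives the claim. Case (\ref{eq:name}) is the definition of $\I\theta$.

In the other two cases, for either choice of $(r,a,b)$,
\[
r^{\I\theta}=r^\I\pm\{(a^\I,b^\I)\}.
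\]
Case (\ref{eq:self}) follows, since $(x,x)=(a^\I,b^\I)$ iff
$x\in(o_a\sqcap o_b)^\I$.

For (\ref{eq:quant}), observe that $(\exists r^-.o_a)^\I=r^\I(a^\I)$, and hence
$B^\I=r^{\I\theta}(a^\I)$. We also have $V^\I(a^\I)=\Delta$ and, by induction,
$D^{\I\theta}=(D^\theta)^\I$. Therefore
\[
r^{\I\theta}(x)\cap D^{\I\theta}=
\begin{cases}
r^\I(x)\cap(D^\theta)^\I & \text{if } x\neq a^\I,\\
V^\I(x)\cap(B\sqcap D^\theta)^\I & \text{if } x=a^\I.
\end{cases}
\]
The set on the left satisfies $\Q$ iff $x\in(\Q\,r.D)^{\I\theta}$. By
(\ref{eq:quant}), the set on the right satisfies $\Q$ iff
$x\in((\Q\,r.D)^\theta)^\I$. \qed
\end{proof}

Nested substitutions are removed from the inside out. Define the
substitution-free concept $\tr(C)$ by recursion on $C$: put
$\tr(D\theta)=\tr(D)^\theta$, and let $\tr$ fix atomic concepts and commute with
all other constructors.

\begin{lemma}\label{lem:all}
For every subconcept $C$ of $\Phi_0$ and every spy interpretation $\I$, we have
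$\tr(C)^\I=C^\I$.
\end{lemma}

\begin{proof}
We use induction on $C$, for all spy interpretations at once. Only the case
$C=D\theta$ is not immediate. Lemma~\ref{lem:one} and the induction hypothesis
for the spy interpretation $\I\theta$ give
$(\tr(D)^\theta)^\I=\tr(D)^{\I\theta}=D^{\I\theta}=(D\theta)^\I$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Compute the substitution-free concept
\[
\Psi=\tr(\Phi_0)\sqcap G,
\]
where $G$ is the conjunction of the concepts $\forall U.\exists V^-.o_a$ for
$a\in A$. Note that $G^\I=\Delta$ if $\I$ is a spy interpretation, and
$G^\I=\emptyset$ otherwise.

Let $\I$ be a model of $\Rh$ and $\Ra$. If $\Psi^\I\neq\emptyset$, then $\I$ is a
spy interpretation, so $\Phi_0^\I\neq\emptyset$ by Lemma~\ref{lem:all}.
Conversely, suppose $\Phi_0^\I\neq\emptyset$. Since $V$ occurs neither in
$\Phi_0$ nor in the axioms, we may set $V^\I=\Delta\times\Delta$, and then
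$\Psi^\I\neq\emptyset$ by Lemma~\ref{lem:all}. So $\Phi_0$ and $\Psi$ are
equisatisfiable w.r.t.\ $\Rh$ and $\Ra$.

A role that carries a number restriction or $\Self$ in $\Psi$ either does so
already in $\Phi_0$ or is the simple role $V$. Hence $\Psi$ is a \SROIQ{}
concept, and Theorem~\ref{thm:hks} applies. \qed
\end{proof}

\begin{remark}
The syntax printed in \cite{BES14} is in places more liberal than that of
\cite{HKS}. For instance, it does not require $r$ to be simple in
$\exists r.\Self$. The proof in \cite{BES14} ends with the same appeal to
Theorem~\ref{thm:hks}, so it relies on the standard conditions just as ours does.
The equisatisfiability of $\Phi_0$ and $\Psi$ uses none of these conditions. It
thus reduces the theorem to its substitution-free case under the liberal reading
as well.
\end{remark}

The same translation also determines the complexity of the problem. For this we
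quote Kazakov's theorem that satisfiability in \SROIQ{} is
\textsc{N2ExpTime}-complete \cite{Kazakov}.

\begin{corollary}\label{cor:complexity}
The problem of Theorem~\ref{thm:main} reduces in polynomial time to
satisfiability in \SROIQ, and is \textsc{N2ExpTime}-complete.
\end{corollary}

\begin{proof}
Store concepts as acyclic graphs, and compute $C^\theta$ by translating each node
of $C$ once. The two occurrences of $D^\theta$ in (\ref{eq:quant}) share a node,
and the two possible concepts $B$ are built once per substitution.

Call a node \emph{active} if it is a concept name, a $\Self$ concept, or a
restriction on a role other than $V$. An inactive node is translated into one
inactive node. Apart from $B$, an active node is translated into a bounded number
of nodes, exactly one of which is active. So applying a substitution to a graph
with $p$ active nodes adds $O(p+1)$ nodes and increases $p$ by at most two. By
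induction, if $C$ has $m$ constructors, substitutions included, then $\tr(C)$ has
at most $2m$ active nodes and $O(m^2)$ nodes.

Now take a new concept name $c_v$ for each node $v$ of $\tr(\Phi_0)$, and let
$E_v$ be the constructor at $v$ applied to the names of its children. In $\Psi$,
replace $\tr(\Phi_0)$ by the name of the root, and add the conjuncts
$\forall U.((\neg c_v\sqcup E_v)\sqcap(c_v\sqcup\neg E_v))$. They hold exactly
when each $c_v$ denotes the same set as the concept at $v$. This gives an
equisatisfiable \SROIQ{} concept in polynomial time. Hardness is inherited from
\SROIQ. \qed
\end{proof}

\section{Example}\label{sec:example}

We revisit the example of \cite{BES14}. Let $\theta=[S:=S+(i,j)]$ and
$D={<}3\,S.\top$, and consider $\Phi_0=({<}3\,S.D)\theta$. The successors of $i$
after the insertion are described by $B=(\exists S^-.o_i)\sqcup o_j$. Two uses of
(\ref{eq:quant}) give
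\begin{align*}
D^\theta &= (\neg o_i\sqcap{<}3\,S.\top)\sqcup
            (o_i\sqcap{<}3\,V.(B\sqcap\top)),\\
\tr(\Phi_0) &= (\neg o_i\sqcap{<}3\,S.D^\theta)\sqcup
            (o_i\sqcap{<}3\,V.(B\sqcap D^\theta)).
\end{align*}
Take three elements $i,j,k$, with $S$-edges $(i,i)$ and $(i,k)$, and let $V$ be
the full relation. Then $B$ denotes $\{i,j,k\}$, so $D^\theta$ fails at $i$. It
holds at $j$ and $k$, which have no $S$-successors. Thus $B\sqcap D^\theta$ has
two elements, and $\tr(\Phi_0)$ holds at $i$. By Lemma~\ref{lem:all}, so does
$\Phi_0$.

\section{Conclusion}\label{sec:conclusion}

One auxiliary role and three clauses reduce satisfiability in \SROIQs{} to
satisfiability in \SROIQ. Clause (\ref{eq:quant}) also explains why the output
stays small: its second restriction is on $V$, which no later substitution
modifies. In \cite{BES14}, by contrast, a deletion turns an existential
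restriction on $R$ into two different restrictions on $R$, so $k$ deletions can
produce $2^k$ distinct subconcepts.

The rules of \cite{BES14} have an advantage that decidability does not require.
They yield an equivalent concept without an auxiliary role, whereas $\tr(\Phi_0)$
is guaranteed to agree with $\Phi_0$ only on spy interpretations. In a logic that
permits number restrictions on $U$ and never modifies $U$, this difference
disappears: one may take $V=U$ in Lemmas~\ref{lem:one} and~\ref{lem:all}, and
every interpretation is then a spy interpretation. Finally, our translation uses
inverse roles even when $\Phi_0$ has none, so it does not stay within fragments
that lack them.

\end{document}
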